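# An invariance principle for minimax risks and tests of fit under bounded likelihood ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare a random sample with the Gaussian limit of its empirical process, shifted by the true distribution. Take any model whose densities with respect to a reference law lie between two positive constants, and any bounded functional with values in a separable $L^p$-space, $1<p<\infty$. The two minimax risks then agree up to a factor 4 and a constant factor in the sample size. No smoothness or entropy condition is needed. We also show that, for any simple hypothesis and any set of alternatives with likelihood ratios at most $b$, the second moment lower bound gives the required sample size up to a factor of order $b$. Against such alternatives this determines the order of the separation radius for every class of test functions. A further application concerns tests of symmetry.

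*AMS Subj. Class.:* 62B15, 62C20, 62G10

*Keywords:* empirical process, statistical functional, goodness of fit, second moment method, bounded Lipschitz metric, characteristic function

## 0. Introduction

Let $\xi_1,\xi_2,\dots$ be independent observations with common law $\nu$ on a measurable space $(S,\mathcal S)$, and let $\mu$ be a hypothetical law on the same space. Write $\mu g=\int g\,d\mu$ and

$$\alpha_n(g)=n^{-1/2}\sum_{i\le n}\big(g(\xi_i)-\mu g\big).$$

If $\nu=\mu$ and $g$ runs through a sufficiently small class $\mathcal F$, then $\alpha_n$ converges in distribution to the centered Gaussian process $G_\mu$ with

$$\operatorname{cov}\big(G_\mu(g),G_\mu(g')\big)=\mu(gg')-\mu g\,\mu g'. \tag{0.1}$$

Stute [18] proved such a theorem for smooth functions on the line. He had two uses in mind, the estimation of statistical functionals and the construction of tests of fit. He stressed that the case $\nu\ne\mu$ matters, and suggested that larger classes $\mathcal F$ should give better tests. Weak convergence, however, limits the size of $\mathcal F$. For bounded Lipschitz functions on the line the exact condition was found in [8].

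Here we ask the statistical question directly. To find out how well a functional can be estimated, or a hypothesis tested, may one replace the sample by

$$Y(g)=G_\mu(g)+\sqrt v\,(\nu g-\mu g),\qquad g\in L^2(\mu), \tag{0.2}$$

with $v$ of order $n$?

The known general tool for such a replacement is asymptotic equivalence in Le Cam's sense. Nussbaum [16] proved equivalence with a white noise model for densities that are bounded away from zero and lie in a Hölder ball of order greater than $1/2$. At order $1/2$ equivalence fails [6]. For rougher models, rates have been derived problem by problem.

Theorem 1.1 gives a positive answer for every model with $0<a\le d\nu/d\mu\le b$. It covers every bounded functional under $L^p$-loss, $1<p<\infty$, and every pair of composite hypotheses.

Our second result determines the required sample size for a simple hypothesis. Let $\mathcal Q$ be any set of alternatives with $\mu$-densities at most $b$, and put

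$$\kappa(t)=\inf_\pi\iint\exp\Big\{t\int(f-1)(f'-1)\,d\mu\Big\}\,\pi(df)\,\pi(df'), \tag{0.3}$$

where $\pi$ ranges over the finitely supported priors on $\mathcal Q$. It is classical that no good test exists while $\kappa(n)$ is small. This is the second moment method; see [10] and [1]. Theorem 2.1 proves the converse. For $\delta\le1/4$, the sample size needed for error probabilities $\delta$ is the point at which $\kappa$ crosses $1/\delta$, up to a factor of order $b$.

Matching bounds were known for particular alternatives. Examples are total variation separation from a general hypothesis [3, 19, 20] and, up to logarithms, Wasserstein separation [13]. We know of no earlier converse for arbitrary $\mathcal Q$, even for Gaussian shifts. Sections 3 and 4 apply the result to the distances and to the symmetry problem discussed in [18].

The proof of Theorem 1.1 exchanges one kind of observation for the other in small steps. This idea comes from information theory, where it shows that the "less noisy" order of [11] passes to product channels. See [14] for the quadratic form of that order and [17] for comparisons with erasure channels. Differentiation with respect to the observation time is also familiar there [2, 9]. The proof of Theorem 2.1 uses Bargmann's space [4] and the expansion of a second moment by degrees, as in [12]. The further step is to add imaginary noise to the data.

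## 1. The invariance principle for risks

From now on $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. We identify a law with its $\mu$-density $f$ and write $h=f-1$. In this section we assume:

(i) $\mathcal Q$ is a nonempty set of probability densities in $L^2(\mu)$.

(ii) $T$ is a bounded map from $\mathcal Q$ into a separable space $L^p(\lambda)$, where $\lambda$ is $\sigma$-finite and $1<p<\infty$.

Real functionals are obtained by taking a point mass for $\lambda$. No continuity of $T$ is required. The minimax risk

$$\inf_{\hat T}\ \sup_{f\in\mathcal Q}\ \big(E_f\|\hat T-T(f)\|_p^p\big)^{1/p}$$

is denoted by $R_n$ when we observe $\xi_1,\dots,\xi_n$. It is denoted by $R^P(u)$ when the sample size is an independent Poisson variable with mean $u$, and by $R^G(v)$ when we observe (0.2).

**Theorem 1.1.** *Assume (i) and (ii), and let $n\ge1$, $u>0$.*

*(a) If $f\le b$ for all $f\in\mathcal Q$, then $R_n\le4R^G(n/b)$. For $p=2$,*

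$$R^P(u)\le R^G(u/b),\qquad R_n^2\le2R^G(n/b)^2. \tag{1.1}$$

*(b) If $f\ge a>0$ for all $f\in\mathcal Q$, then $R^G(n/a^2)\le4R_n$. For $p=2$,*

$$R^G(u/a)\le R^P(u),\qquad R^G(n/a^2)^2\le2R_n^2. \tag{1.2}$$

We make two comments before the proof. First, the constants in the Poisson inequalities are best possible. Let $S=\{0,1\}$, $\mu\{0\}=q$ and $T(\nu)=\nu\{0\}\in[cq,c'q]$, where $c<c'$ and $q$ is small. Then $uR^P(u)^2\to c'q(1-c'q)$ and $vR^G(v)^2\to q(1-q)$. Now take $[c,c']$ near an endpoint of $[a,b]$ and let $q\to0$.

Second, one cannot prove the theorem by simulating (0.2) from the sample. Split $[0,1]$ into $N=n^3$ pairs of equal intervals. On the $j$-th pair let $f$ take the values $1\pm\sigma_j/2$, with independent random signs $\sigma_j$. From (0.2) with $v=cn$ one guesses at least $N/2+c'n^2$ signs correctly, with probability tending to one. The sample meets at most $n$ pairs and yields only $N/2+O_P(n^{3/2})$ correct signs.

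We begin by reducing to finite models. Fix $f_1,\dots,f_M\in\mathcal Q$ and weights $w_i\ge0$. In each of the three experiments let $L_i$ be the likelihood ratio of $f_i$ with respect to $f=1$. Thus $L_i=\prod_jf_i(\xi_j)$ for a sample, and $L_i=\exp\{\sqrt v\,Y(h_i)-v\|h_i\|^2/2\}$ for (0.2). Expectations without subscript are taken under $f=1$. For $z\in[0,\infty)^M$ and $y\in\mathbb R^M$ put

$$V_p(z,y)=\min_{c\in\mathbb R}\sum_iz_i|y_i-c|^p .$$

**Lemma 1.2.** *In each experiment, the $p$-th power of the minimax risk is the supremum of*

$$\int E\,V_p\big((w_iL_i)_i,\,(T(f_i))_i\big)\,d\lambda \tag{1.3}$$

*over all finite families $f_1,\dots,f_M$ and all probability vectors $w$.*

**Proof.** Pointwise minimization shows that (1.3) is the Bayes risk. Let $D=\sup\|T(f)\|_p$. The Bayes estimator has posterior risk at most $D^p$. It therefore lies within distance $D$ of some $T(f_i)$ and has norm at most $2D$.

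The estimators with norm at most $2D$ form a weakly compact convex subset of $L^p(P\otimes\lambda)$. On this set each risk $E_f\|\hat T-T(f)\|_p^p$ is convex and norm continuous, hence weakly lower semicontinuous. The average risk is affine in the prior. By the minimax theorem [7], infimum and supremum may be interchanged. □

Next we observe a sample and a Gaussian process together. Let $(N_u)$ be a Poisson process of rate one, let the $\xi_j$ have law $\mu$, and let $(B_i(v))_{i\le M}$ be a Brownian motion with covariance $\langle h_i,h_j\rangle$ per unit time. Take these independent, and put

$$z_i(u,v)=w_i\prod_{j\le N_u}f_i(\xi_j)\,\exp\{B_i(v)-v\|h_i\|^2/2\}.$$

For fixed $y\in\mathbb R^M$ write $r_p(u,v)=E\,V_p(z(u,v),y)$. The following lemma is the main step.

**Lemma 1.3.** *If all $f_i\le b$, then $r_2(u,0)\le r_2(0,u/b)$. If all $f_i\ge a>0$, then $r_2(0,u/a)\le r_2(u,0)$.*

**Proof.** Write $V=V_2(\cdot,y)$. For $z\ne0$ put $|z|=\sum z_i$ and

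$$m=\sum_i\frac{z_i}{|z|}y_i,\qquad \bar f=\sum_i\frac{z_i}{|z|}f_i,\qquad c=\sum_i\frac{z_i}{|z|}(y_i-m)f_i=\sum_i\frac{z_i}{|z|}(y_i-m)h_i .$$

Then $V(z)=\sum z_iy_i^2-|z|m^2$. With the convention $0/0=0$,

$$V\big((z_if_i(x))_i\big)=\sum_iz_if_i(x)y_i^2-|z|\,\frac{(m\bar f(x)+c(x))^2}{\bar f(x)} .$$

Since $\mu\bar f=1$ and $\mu c=0$, one more observation lowers $V$ on average by

$$A(z):=V(z)-\int V\big((z_if_i)_i\big)\,d\mu=|z|\int\frac{c^2}{\bar f}\,d\mu. \tag{1.4}$$

Furthermore, $\partial_iV=(y_i-m)^2$ is bounded, and $\partial_i\partial_jV=-2(y_i-m)(y_j-m)/|z|$. Hence

$$A'(z):=-\frac12\sum_{i,j}z_iz_j\langle h_i,h_j\rangle\,\partial_i\partial_jV(z)=|z|\int c^2\,d\mu. \tag{1.5}$$

Set $A(0)=A'(0)=0$. Both functions are continuous and bounded by a multiple of $|z|$.

The vector $z(u,v)$ is nonnegative, continuous in probability and has constant mean, so it is continuous in $L^1$. Thus $EA(z(u,v))$ and $EA'(z(u,v))$ are continuous in $(u,v)$. Differentiating the Poisson weights in $u$, and applying Itô's formula in $v$ conditionally on the sample, we see that $r_2$ is continuously differentiable with

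$$\partial_ur_2=-EA(z(u,v)),\qquad \partial_vr_2=-EA'(z(u,v)).$$

If all $f_i\le b$, then $\bar f\le b$, and (1.4) and (1.5) give $A'\le bA$. Therefore $t\mapsto r_2(u-bt,t)$ is nondecreasing on $[0,u/b]$. If all $f_i\ge a$, then $aA\le A'$, and $t\mapsto r_2(u-at,t)$ is nonincreasing on $[0,u/a]$. □

**Lemma 1.4.** *For $1<p<\infty$, Lemma 1.3 holds for $r_p$ with a factor $2^p$ on the right-hand sides.*

**Proof.** For $s<t$ put $x=\sum_{y_i\le s}z_i$ and $x'=\sum_{y_i\ge t}z_i$, and define

$$U(z)=p(p-1)\iint_{s<t}(t-s)^{p-2}\,\frac{xx'}{x+x'}\,ds\,dt .$$

The ratio $xx'/(x+x')$ is the function $V_2$ of a modified problem. In that problem the indices with $s<y_i<t$ get weight zero, and the remaining values are replaced by $0$ and $1$, respectively. So Lemma 1.3 holds with $EU(z(u,v))$ in place of $r_2(u,v)$. It remains to prove

$$\tfrac12V_p(z,y)\le U(z)\le2^{p-1}V_p(z,y). \tag{1.6}$$

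Recall that $\frac12\min(x,x')\le xx'/(x+x')\le\min(x,x')$. Let $m$ be a median of the $y_i$ for the weights $z_i$. The minimum equals $x'$ when $m\le s<t$, and it equals $x$ when $s<t\le m$. Integration over these two regions gives $U(z)\ge\frac12\sum z_i|y_i-m|^p$.

For the upper bound take any real $c$. Bound the minimum by $x'$ where $s+t\ge2c$, and by $x$ elsewhere. Since

$$p(p-1)\int_c^{y}\int_{2c-t}^t(t-s)^{p-2}\,ds\,dt=2^{p-1}(y-c)^p,\qquad y\ge c,$$

and symmetrically for $y\le c$, we get $U(z)\le2^{p-1}\sum z_i|y_i-c|^p$. □

**Proof of Theorem 1.1.** Integrate Lemmas 1.3 and 1.4 with respect to $\lambda$ and apply Lemma 1.2. Under the respective assumptions this gives

$$R^P(u)\le2R^G(u/b),\qquad R^G(u/a)\le2R^P(u), \tag{1.7}$$

and the factors 2 may be omitted when $p=2$.

Fix a finite prior, and let $\rho_k$ be the Bayes risk (1.3) for $k$ observations. The Poisson Bayes risk is $E\rho_{N_u}$. Since $\rho_k$ is nonincreasing and $P(N_n\le n)\ge1/2$, we have $\rho_n\le2E\rho_{N_n}$. Hence $R_n^p\le2R^P(n)^p$, which together with (1.7) proves (a).

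The function $V_p$ is nondecreasing and homogeneous in $z$. So $f_i\ge a$ implies $\rho_{k+1}\ge a\rho_k$, and therefore $\rho_k\le(1+a^{k-n})\rho_n$ for all $k$. With $u=n/a$,

$$E\rho_{N_u}\le\Big(1+\exp\big\{n\big(\log(1/a)+1-1/a\big)\big\}\Big)\rho_n\le2\rho_n .$$

Thus $R^P(n/a)^p\le2R_n^p$, which together with (1.7) proves (b). □

Since $P(N_{n/b}\le n)\to1$ for $b>1$, the same proof shows that for $p=2$ and fixed bounds $0<a<1<b$,

$$(1-o(1))\,R^G(n/a^2)\le R_n\le(1+o(1))\,R^G(n/b^2),$$

uniformly in $\mu$, $\mathcal Q$ and $T$. So all the constants are close to one when the densities are uniformly close to one.

For disjoint sets $\mathcal Q_0,\mathcal Q_1$ of densities in $L^2(\mu)$, consider the infimum over all tests of the largest error probability on $\mathcal Q_0\cup\mathcal Q_1$. Call it $e_n$ for the sample and $e^G(v)$ for (0.2).

**Corollary 1.5.** *If all densities are at most $b$, then $e_n\le8e^G(n/b)$. If all are at least $a>0$, then $e^G(n/a^2)\le8e_n$.*

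**Proof.** Let $T$ be the indicator of $\mathcal Q_1$ and $p=2$. A test is a $[0,1]$-valued estimator of $T$, so $R^2\le e$. An estimator gives the test $\{\hat T>1/2\}$, so $e\le4R^2$. Now use (1.1) and (1.2). □

## 2. Tests of fit

Let $\mathcal Q$ be a nonempty set of alternatives to $\mu$. Let $n(\delta)$ be the least sample size for which some test has level at most $\delta$ and power at least $1-\delta$ throughout $\mathcal Q$. With $\kappa$ as in (0.3), put

$$\tau(\delta)=\sup\{t\ge0:\ \kappa(t)\le1/\delta\}.$$

Both quantities may be infinite.

**Theorem 2.1.** *Let $\mu$ be any law and $\mathcal Q$ any nonempty set of densities bounded by $b$. Then, for $0<\delta\le1/4$,*

$$\tfrac12\tau(\delta)\le n(\delta)\le\lceil700\,b\,\tau(\delta)\rceil. \tag{2.1}$$

So, for fixed $b$, the order of the sample size depends only on the inner products between pairs of alternatives. For finite $\mathcal Q$, the value $\kappa(t)$ is the minimum of a positive semidefinite quadratic form over a simplex. No lower bound on the densities is needed.

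The factor $b$ has the right order. If $\mu(A)=1/b$ and $\mathcal Q=\{b1_A\}$, then $\tau(1/4)=(\log4)/(b-1)$, whereas $n(1/4)\ge1$.

Write $\kappa_\pi(t)$ for the double integral in (0.3). Expanding the exponential gives

$$\kappa_\pi(t)=\sum_{k\ge0}\frac{t^k}{k!}\Big\|\sum_i\pi_ih_i^{\otimes k}\Big\|^2. \tag{2.2}$$

Hence $\kappa_\pi$ is nondecreasing. By Jensen's inequality,

$$\kappa_\pi(ct)\ge\kappa_\pi(t)^c,\qquad c\ge1. \tag{2.3}$$

Both properties pass to $\kappa$. We first treat Gaussian shifts.

**Lemma 2.2.** *Let $0<\eta<1$ and $\theta_1,\dots,\theta_M\in\mathbb R^N$. Suppose that*

$$\sum_{i,j}\pi_i\pi_j\,e^{\theta_i\cdot\theta_j}\ge4/\eta^2$$

*for every probability vector $\pi$. Then there is a test of $\mathcal N(0,I)$ against $\{\mathcal N(10\theta_j,I):j\le M\}$ with all error probabilities at most $\eta$.*

**Proof.** Let $W\in\mathbb C^N$ have independent, rotation invariant complex Gaussian coordinates with $E|W_l|^2=1$. Consider the Hilbert space of entire functions $q(z)=\sum c_\alpha z^\alpha$ with finite norm

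$$\|q\|_*^2=E|q(W)|^2=\sum_\alpha\alpha!\,|c_\alpha|^2 .$$

For real $\theta$, the function $e_\theta(z)=e^{\theta\cdot z}$ satisfies $\langle q,e_\theta\rangle_*=q(\theta)$.

Let $q_0$ be the element of least norm in the convex hull of the $e_{\theta_j}$. By assumption $\|q_0\|_*\ge2/\eta$, and by minimality $q_0(\theta_j)\ge\|q_0\|_*^2$ for all $j$. Expand $q_0/\|q_0\|_*=\sum_{k\ge0}P_k$ into homogeneous polynomials. Then

$$\sum_{k\ge0}\|P_k\|_*^2=1,\qquad \sum_{k\ge1}|P_k(\theta_j)|\ge2/\eta-1\ge1/\eta .$$

For each $j$ there is therefore a $k\ge1$ with $|P_k(\theta_j)|\ge2^{-k}/\eta$, that is,

$$|P_k(10\theta_j)|\ge5^k/\eta. \tag{2.4}$$

Put $F_k(z)=\|P_k(z+\cdot)\|_*$ for $z\in\mathbb C^N$. Given the observation $X$, draw an independent $Z'\sim\mathcal N(0,I)$, and reject if

$$F_k(X+\mathrm iZ')>3^{k/2}\eta^{-1/2}\quad\text{for some }k\ge1. \tag{2.5}$$

Under the hypothesis, $X+\mathrm iZ'+W$ has the law of $\sqrt3\,W$, where $W$ is taken independent of $(X,Z')$. Hence $EF_k(X+\mathrm iZ')^2=3^k\|P_k\|_*^2$. By Markov's inequality the level is at most $\eta\sum\|P_k\|_*^2\le\eta$.

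Under the $j$-th alternative, choose $k$ as in (2.4). For a polynomial $q$ of degree at most $k$ and a unit vector $u\in\mathbb C^N$,

$$\Big\|\sum_lu_l\partial_lq\Big\|_*^2\le\sum_l\|\partial_lq\|_*^2=\sum_\alpha|\alpha|\,\alpha!\,|c_\alpha|^2\le k\|q\|_*^2 .$$

Applied to the translates of $P_k\ne0$, this shows that $\log F_k$ is $\sqrt k$-Lipschitz on $\mathbb C^N$.

Write $X+\mathrm iZ'=10\theta_j+\zeta$. The vector $\zeta$ is standard normal in $\mathbb R^{2N}$ and has the same law as $e^{\mathrm i\phi}\zeta$ for every real $\phi$. Since $F_k\ge|P_k|$, Jensen's formula for polynomials in one variable yields

$$E\log F_k(10\theta_j+\zeta)\ge E\,\frac1{2\pi}\int_0^{2\pi}\log|P_k(10\theta_j+e^{\mathrm i\phi}\zeta)|\,d\phi\ge\log|P_k(10\theta_j)| .$$

An $L$-Lipschitz function of a standard normal vector falls more than $x$ below its mean with probability at most $e^{-x^2/(2L^2)}$ [5, Theorem 5.6]. Take

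$$x=\sqrt{2k\log(1/\eta)}\le k+\tfrac12\log(1/\eta).$$

By (2.4), with probability at least $1-\eta$ we have $F_k(X+\mathrm iZ')\ge(5/e)^k\eta^{-1/2}$. As $5/e>\sqrt3$, the test (2.5) then rejects. □

**Proof of Theorem 2.1.** Suppose that a test with $n$ observations has error probabilities at most $\delta$. Apply the Cauchy–Schwarz inequality to the test and to the likelihood ratio of a mixture $\pi$. Since $0\le\langle f_i,f_j\rangle=1+\langle h_i,h_j\rangle$, we obtain

$$(1-\delta)^2\le\delta\sum_{i,j}\pi_i\pi_j\langle f_i,f_j\rangle^n\le\delta\,\kappa_\pi(n).$$

By (2.3) and $\delta\le1/4$,

$$\kappa(2n)\ge(1-\delta)^4/\delta^2>1/\delta. \tag{2.6}$$

Hence $\tau(\delta)\le2n$.

Conversely, suppose that $\tau=\tau(\delta)<\infty$. Then $1\notin\mathcal Q$, and a one-point prior shows that $\tau>0$. Let $n\ge700b\tau$, $v=n/b$ and $\eta=\delta/8$. By (2.3),

$$\kappa(v/100)\ge\kappa(7\tau)\ge\kappa(7\tau/6)^6\ge\delta^{-6}\ge4/\eta^2 .$$

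Given $f_1,\dots,f_M\in\mathcal Q$, evaluate (0.2) on an orthonormal basis of the span of the $h_j$. This gives a normal vector with identity covariance. Its mean is $0$ under $\mu$ and $\sqrt v\,h_j$ under $f_j$. Lemma 2.2, with $\theta_j=\sqrt v\,h_j/10$, provides a test with error probabilities at most $\eta$.

Let $T$ be the indicator of $\mathcal Q$ on $\{1\}\cup\mathcal Q$, and take $p=2$. Every finite prior has Gaussian Bayes risk at most $\eta$, so $R^G(v)^2\le\eta$ by Lemma 1.2. From (1.1) we get $R_n^2\le\delta/4$. This risk is attained by some $\hat T$, by the compactness argument in Lemma 1.2. The test $\{\hat T>1/2\}$ has error probabilities at most $\delta$. □

## 3. Separation in a probability metric

Let $\mathcal Q$ be a set of densities bounded by $b$, and let $d(f)\ge0$ measure the distance from $f$ to $\mu$. One may take the Prokhorov distance or, for a class $\mathcal F\subset L^2(\mu)$,

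$$d_{\mathcal F}(f)=\sup_{g\in\mathcal F}|\langle f-1,g\rangle| .$$

The separation radius $\varepsilon_n$ is the infimum of those $\varepsilon>0$ for which some test of level $1/4$ has power at least $3/4$ on $\{f\in\mathcal Q:d(f)\ge\varepsilon\}$. Put

$$\omega(t)=\sup\Big\{\min_{f\in\operatorname{supp}\pi}d(f):\ \kappa_\pi(t)\le4\Big\},$$

where $\pi$ is finitely supported in $\mathcal Q$ and $\sup\emptyset=0$.

**Corollary 3.1.** *For every $\mu$, $d$ and $n$,*

$$\omega(2n)\le\varepsilon_n\le\omega\big(n/(700b)\big).$$

*If $d=d_{\mathcal F}$, and $\mathcal Q$ is convex and contains $1$, then*

$$2^{-1/2}\,\omega(n)\le\varepsilon_n\le(700b)^{1/2}\,\omega(n). \tag{3.1}$$

*In this case $\varepsilon_n=O(n^{-1/2})$ if and only if $\Gamma:=\lim_{t\to\infty}\sqrt t\,\omega(t)$ is finite.*

**Proof.** If $\varepsilon<\omega(2n)$, some prior on $\{d\ge\varepsilon\}$ has $\kappa_\pi(2n)\le4$. By (2.6) no test exists. If $\varepsilon>\omega(t)$, all priors on this set have $\kappa_\pi(t)>4$. Then $\tau(1/4)\le t$ by (2.3), and Theorem 2.1 applies with $t=n/(700b)$.

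In the convex case, replace each $h_i$ by $(t/t')^{1/2}h_i$ for $t'>t$. This shows that $\sqrt t\,\omega(t)$ is nondecreasing, and the remaining claims follow. □

Suppose that $\mathcal Q$ consists of all densities bounded by some $b>1$. Then

$$\Gamma=\sup\ \min_\theta\ \sup_{g\in\mathcal F}|\langle\theta,g\rangle|. \tag{3.2}$$

The outer supremum is over the finitely supported laws of a bounded, $\mu$-centered function $\theta$ such that $E\,e^{\langle\theta,\theta'\rangle}\le4$, where $\theta'$ is an independent copy. The minimum is over the support. Thus (3.2) says exactly how large $\mathcal F$ may be if these alternatives are to be detected at distance $O(n^{-1/2})$.

A sufficient condition, for countable $\mathcal F$, is

$$E\sup_{g\in\mathcal F}|G_\mu(g)|<\infty. \tag{3.3}$$

To see this, reject in (0.2) when $\sup_{\mathcal F}|Y|$ is large, and apply Corollary 1.5. Tightness of $\alpha_n$ plays no role. The next example, on the metric studied in [18], shows that much larger classes are admissible.

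**Example 3.2.** Let $S=\mathbb R^m$ with $m\le3$, and let $\mathcal F$ consist of the 1-Lipschitz functions bounded by one. Let $\mathcal Q$ consist of all densities bounded by $b>1$, and let $p_j=\mu(I_j)$ be the masses of the unit lattice cubes. Then

$$\varepsilon_n=O(n^{-1/2})\quad\text{if and only if}\quad\sum_jp_j^{2/3}<\infty. \tag{3.4}$$

The exponent $2/3$ is the one found for discrete distributions in [20].

For sufficiency, take a law admitted in (3.2). By (2.2), $\|E\,\theta\otimes\theta\|^2\le6$. Let $\mathcal D_k$ be the set of dyadic cubes of side $2^{-k}$ and positive mass, and put $s_A=E\langle\theta,1_A\rangle^2/\mu(A)$. Bessel's inequality gives $\sum_{\mathcal D_k}s_A^2\le6$. By Hölder's inequality,

$$E\sum_{A\in\mathcal D_k}|\langle\theta,1_A\rangle|\le6^{1/4}\Big(\sum_{A\in\mathcal D_k}\mu(A)^{2/3}\Big)^{3/4}\le6^{1/4}\,2^{km/4}\Big(\sum_jp_j^{2/3}\Big)^{3/4}.$$

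Successive approximation by dyadic step functions gives

$$\sup_{g\in\mathcal F}|\langle\theta,g\rangle|\le C\sum_{k\ge0}2^{-k}\sum_{A\in\mathcal D_k}|\langle\theta,1_A\rangle| .$$

As $m\le3$, it follows that $\Gamma<\infty$.

If the series diverges, it diverges over one of the $2^m$ parity classes of cubes. Within such a class the cubes are at distance at least one from each other. Choose a finite set $J$ of them, of positive masses, whose $\frac12$-neighbourhood has mass at most $1/2$ and for which $\Sigma=\sum_Jp_j^{2/3}$ is as large as we wish. With independent random signs $\sigma_j$ put

$$a_j=p_j^{1/6}\Sigma^{-1/4},\qquad \theta=\frac12\sum_J\sigma_ja_jp_j^{-1/2}(1_{I_j}-p_j),\qquad U=\sum_J\sigma_ja_jp_j^{1/2}.$$

Then $4\langle\theta,\theta'\rangle=\sum\sigma_j\sigma_j'a_j^2-UU'$, where $\sum a_j^4=1$ and $\sum a_j^2p_j\le1$. The Cauchy–Schwarz inequality and $\cosh x\le e^{x^2/2}$ give $Ee^{\langle\theta,\theta'\rangle}\le e^{1/16}(4/3)^{1/4}<4$.

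The function $g=\sum_J\sigma_j(\frac12-\operatorname{dist}(\cdot,I_j))_+$ belongs to $\mathcal F$ and has $|\mu g|\le1/4$. Since $|U|\le\Sigma^{3/4}$, for every choice of signs

$$\langle\theta,g\rangle=\tfrac14\Sigma^{3/4}-\tfrac12U\,\mu g\ge\tfrac18\Sigma^{3/4}.$$

Hence $\Gamma=\infty$, and (3.4) is proved.

On the line, $\alpha_n$ converges on $\mathcal F$ if and only if $\sum p_j^{1/2}<\infty$ [8]. For a Pareto law with tail $x^{-1/\beta}$ this means $\beta<1$, while (3.4) means $\beta<2$.

## 4. Symmetry and characteristic functions

In the symmetry problem the bound on likelihood ratios is automatic. Let $\nu$ be a law on the line, and let $\mu$ be the average of $\nu$ and its reflection in the origin. Then $d\nu/d\mu=1+h$, with $h$ odd and $|h|\le1$.

For a set $\mathcal Q$ of alternatives, let $n_s(\delta)$ be the least sample size for which some test has level at most $\delta$ under every symmetric law and power at least $1-\delta$ on $\mathcal Q$.

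**Theorem 4.1.** *Let $\mathcal Q$ be any nonempty set of laws with a common symmetrization $\mu$. For $0<\delta\le1/4$,*

$$\tfrac12\tau(\delta)\le n_s(\delta)\le\lceil4200\,\tau(\delta)\rceil .$$

**Proof.** The lower bound follows from Theorem 2.1. By (2.3), $\tau(\delta^3)\le3\tau(\delta)$. For $n\ge4200\tau(\delta)$, the proof of Theorem 2.1 with $b=2$ therefore gives a rejection region $A$ for $\mu$ against $\mathcal Q$ with error probabilities at most $\delta^3$.

Let $q$ be the proportion of the $2^n$ sign changes of the sample that lie in $A$. Reject if the sample lies in $A$ and $q\le\delta$. Under any symmetric law, the conditional probability of rejection given the absolute values is $q1_{\{q\le\delta\}}\le\delta$.

Under $\nu\in\mathcal Q$, the absolute values have the same law as under $\mu$. Thus $P_\nu(q>\delta)\le\mu^n(A)/\delta\le\delta^2$. The power is at least $1-\delta^3-\delta^2\ge1-\delta$. □

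Stute mentions testing symmetry through the imaginary part of the empirical characteristic function. Weak convergence of that process was characterized in [15]. For unimodal $\mu$ we can say when any test at all detects departures of size $n^{-1/2}$ in this sense.

**Corollary 4.2.** *Let $\mu$ have an even density that is nonincreasing on $(0,\infty)$. Put $B_k=\{x:2^k<\log|x|\le2^{k+1}\}$ and $q_k=\mu(B_k)$ for $k\ge0$. The following are equivalent.*

*(a) There is a constant $C$ such that, for every $n$, some test of symmetry of level $1/4$ has power at least $3/4$ against all $\nu$ with symmetrization $\mu$ and*

$$\sup_{0\le t\le1}\Big|\int\sin(tx)\,\nu(dx)\Big|\ge Cn^{-1/2}.$$

*(b) $\sum_k(2^kq_k)^{1/2}<\infty$.*

**Proof.** Let $\mathcal F=\{\sin(t\,\cdot):t\in[0,1]\cap\mathbb Q\}$, and let $\mathcal Q$ consist of all laws with symmetrization $\mu$. By Theorems 2.1 and 4.1, (a) is equivalent to $\varepsilon_n=O(n^{-1/2})$. By Corollary 3.1 this means $\Gamma<\infty$, where (3.2) is now restricted to odd functions $\theta$.

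The functions $1_{B_k}\sin(t\,\cdot)$ have norm at most $\sqrt{q_k}$ and are Lipschitz in $t$ with constant $\sqrt{q_k}\exp(2^{k+1})$. By Dudley's entropy bound [5, Chapter 13], the expected supremum of $|G_\mu|$ over them is at most $C(2^kq_k)^{1/2}$. The block $|x|\le e$ contributes a constant. So (b) implies (3.3), and hence (a).

Now suppose that (b) fails. The series still diverges after we remove finitely many terms and those with $q_k<4^{-k}$. Put

$$\varphi_k(u)=q_k^{-1}\int_{B_k}\cos(ux)\,\mu(dx).$$

The density at $x>0$ is at most $1/(2x)$. For the remaining large $k$, the second mean value theorem therefore gives

$$|\varphi_k(u)|\le\frac{2\cdot4^k\exp(-2^k)}{|u|}\le\frac{\exp(-2^{k-1})}{|u|}. \tag{4.1}$$

For a finite set $J$ of these indices and $\frac12\le t\le1$, let

$$\theta_t(x)=\sum_{k\in J}(2^k/q_k)^{1/2}\,1_{B_k}(x)\sin(tx).$$

Then $\langle\theta_t,\theta_{t'}\rangle=\frac12\sum_J2^k\big(\varphi_k(t-t')-\varphi_k(t+t')\big)$. From $|\varphi_k|\le1$ and (4.1),

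$$|\langle\theta_t,\theta_{t'}\rangle|\le\sum_k2^k\min\Big(1,\frac{\exp(-2^{k-1})}{|t-t'|}\Big)\le C\log\frac1{|t-t'|}.$$

The last step follows by splitting the sum at $2^k=4\log(1/|t-t'|)$.

For independent $t,t'$, uniform on $[\frac12,1]$, we thus have $E\exp\{c^2\langle\theta_t,\theta_{t'}\rangle\}<4$ with some $c>0$ that does not depend on $J$. By continuity the same holds for the uniform law on a fine finite grid. Finally, by (4.1),

$$\langle\theta_t,\sin(t\,\cdot)\rangle=\frac12\sum_J(2^kq_k)^{1/2}\big(1-\varphi_k(2t)\big)\ge\frac14\sum_J(2^kq_k)^{1/2}.$$

Using the functions $c\theta_t$ in (3.2) and letting $J$ increase, we obtain $\Gamma=\infty$. □

Two questions remain open. We have no analogue of (2.1) for general alternatives with unbounded likelihood ratios, and the example after Theorem 2.1 shows that $\kappa$ cannot serve there. We also do not know whether Theorem 1.1 extends to arbitrary metric losses.
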